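# Joint Privacy in Multitask Learning: An Optimal Reduction from High-Confidence Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask learning, users pool their data and each receives a hypothesis for their own task. Aliakbarpour, Bairaktari, Smith, Swanberg and Ullman exhibited two problems on which joint differential privacy (JDP) is far cheaper than publishing a private representation. We determine the worst-case cost of JDP for general problems. Suppose that a nonprivate learner serves $m$ users with failure probability $\beta\ge e^{-m}$, that hypotheses have $k$ parameters, and that losses are convex and Lipschitz. Our first contribution turns any such learner into an $(\varepsilon,\delta)$-JDP learner for
$$\tilde O\left(\frac{k\,m^2}{\varepsilon^2\log(1/\beta)}\right)$$
users, whose error is larger by an arbitrarily small constant when $\beta$ is small. Nothing is assumed about the data domain or the structure that the tasks share. When the nonprivate sample complexity is additive in $\log(1/\beta)$, the private one is linear in it, whereas earlier general reductions are quadratic. Our second contribution is a matching lower bound for every coalition size. In particular, the largest possible gap between 1-out-of-$t$ privacy and JDP is quadratic.

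## 1 Introduction

A personalization service may learn something very large in order to tell each user something small. It may fit a model with millions of parameters and return only a risk score, a prediction, or a few personal weights. Most private algorithms for this setting release a private version of the large object on a *billboard*, and they pay for its complexity. Joint differential privacy asks for less: the outputs of all the other users, taken together, should reveal little about your data.

Aliakbarpour, Bairaktari, Smith, Swanberg and Ullman [ABSSU24] proved that this distinction matters. For indexed mean estimation and indexed classification, billboard learning and private metalearning have error that grows with the dimension of the data, and JDP learning does not. They suggested that leaving the billboard model could reduce sample complexity more widely. Their algorithms add noise to empirical means, so they do not say what happens for other problems. We ask the general question: *if $m$ users can learn together without privacy, how many are needed with joint privacy?*

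**A general reduction.** Subsample-and-aggregate answers this question with about $m^2/\varepsilon^2$ users. Our first contribution divides that bound by $u=\ln(1/\beta)$, where $\beta$ is the failure probability of the nonprivate learner. Under the usual bounds of learning theory, doubling the sample size makes $u$ proportional to $m$. Joint privacy then costs only a factor of about $1/\varepsilon^2$ at any fixed accuracy.

**The cost of each framework.** Our second contribution shows that the reduction cannot be improved. This gives the worst-case number of users at each level of the hierarchy of [ABSSU24], up to logarithmic factors:

$$
\boxed{\begin{array}{c}\text{metalearning, billboard}\\ \text{unbounded}\end{array}}
\qquad
\boxed{\begin{array}{c}\text{JDP}\\ km^2/(\varepsilon^2u)\end{array}}
\qquad
\boxed{\begin{array}{c}\text{1-out-of-}t\text{ DP}\\ m\sqrt k/\varepsilon\end{array}}
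$$

Three conclusions follow.

1. The dimension-free cost of JDP found in [ABSSU24] is a general phenomenon. The cost is linear in $m$ for every problem with short outputs and an exponentially confident learner, including every problem with a learner that tolerates a constant fraction of corrupted users.
2. Collusion can square the number of users, even at constant $\varepsilon$ and constant error, and it can do no worse. The separation between 1-out-of-$t$ DP and JDP in [ABSSU24] disappears at constant $\varepsilon$.
3. The worst-case cost of collusion stops growing once coalitions reach size about $k(m/\varepsilon u)^2$.

### 1.1 Problem Formulation and Results

**Learning Objective.** Hypotheses lie in a compact convex subset $Y$ of the Euclidean unit ball of $\mathbb R^k$. An *instance* consists of datasets $S_1,\dots,S_t$ and losses $\ell_1,\dots,\ell_t:Y\to\mathbb R_{\ge0}$, with an arbitrary joint distribution. Algorithms see only the datasets. The *error* of hypotheses $(y_i)_{i\in T}$ is $\frac1{|T|}\sum_{i\in T}\ell_i(y_i)$. The setting of [ABSSU24] is the case in which the $S_i\sim P_i^n$ are independent and $\ell_i=\ell(P_i,\cdot)$.

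We consider two kinds of loss.

- *Convex losses*: each $\ell_i$ is convex and 1-Lipschitz, with values in $[0,1]$. After rescaling, this includes every bounded loss on a finite set of hypotheses, with $Y$ the simplex of randomized hypotheses.
- *Estimation*: $Y$ is the unit ball and $\ell_i(y)=\|y-\theta_i\|^2$ for an unknown target $\theta_i\in Y$.

**Definition 1.1 (Accuracy).** A learner $A$ for $m$ users is *$(\alpha,\beta)$-accurate* on an instance if, for a uniformly random $m$-subset $T\subseteq[t]$, the error of $A(S_T)$ exceeds $\alpha$ with probability at most $\beta$. The probability is over the instance, $T$, and the coins of $A$.

An ordinary high-probability guarantee for $m$ users implies this condition whenever the tasks are exchangeable, or come from a family of tuples that is closed under taking subtuples.

**Privacy Requirements.** Under *$s$-out-of-$t$ DP*, the outputs of any $s$ users must be private with respect to the entire dataset of any other user. The case $s=1$ is 1-out-of-$t$ DP, and the case $s=\infty$ is JDP. Section 2 gives the formal definitions.

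**Technical Contributions.** Table 1 summarizes the bounds.

***High confidence implies joint privacy.*** For convex losses, $\tilde O(km^2/(\varepsilon^2u))$ users suffice at any fixed additive loss in error (Theorem 3.1 and Corollary 3.5). The proof has three steps.

1. By a union bound, $A$ is accurate on *all* $m$-subsets of a typical group of $m+r$ users, where $r\approx u$.
2. We select a point near the convex hull of these outputs. Changing one user moves the whole vector of hypotheses by squared distance $O(m/r)$, in any dimension and on every input.
3. Each user averages over all groups that contain them. This multiplies the squared sensitivity by about $m/t$, after which independent Gaussian noise gives JDP.

***Estimation at every scale.*** For estimation, we preserve the error up to a logarithmic factor, and the number of users has no polynomial dependence on $1/\alpha$ beyond that of $m$ (Theorem 4.1).

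***Matching lower bounds.*** The dependence on each of $m,u,k,\varepsilon$ and $s$ is necessary (Theorem 4.3).

| Privacy requirement | Users sufficient for every problem | Users necessary for some problem |
|---|---|---|
| 1-out-of-$t$ DP | $m\sqrt k/\varepsilon$ | $m\sqrt k/\varepsilon$ |
| $s$-out-of-$t$ DP | $\min\{m\sqrt{ks}/\varepsilon,\ km^2/(\varepsilon^2u)\}$ | $\min\{m\sqrt{ks}/\varepsilon,\ km^2/(\varepsilon^2u)\}$ |
| JDP | $km^2/(\varepsilon^2u)$ | $km^2/(\varepsilon^2u)$ |
| Billboard, metalearning | no bound | unbounded [ABSSU24] |

*Table 1. Users needed, given a nonprivate learner for $m$ users with failure probability $e^{-u}$. Accuracy is fixed, logarithmic factors are omitted, $\varepsilon\le1$, and $u$ lies between a constant and a constant fraction of $m$. The upper bound $m\sqrt{ks}/\varepsilon$ is classical.*

Our results concern sample complexity, and the algorithms are not computationally efficient. Optimality is in the worst case over problems, so a particular problem may be easier.

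### 1.2 Related Work

JDP is due to [KPRU14], the billboard model to [HHRRW14], and 1-out-of-$t$ (marginal) privacy to [KMRR18]. Private personalization with a shared linear representation was studied in [JRSST21].

The closest general technique is subsample-and-aggregate [NRS07], as used for private prediction [DF18, BTT18]. It answers $t$ queries from about $m\sqrt t$ examples, which leads to $t\approx m^2$. Naor, Nissim, Stemmer and Yan [NNSY23] also protect the queries, at a cost quadratic in the VC dimension. Their model is online and more demanding than ours. See [Yan26] for recent work on private prediction.

The transformations from robustness to privacy in [HKMN23, AUZ23] need an estimator that tolerates about $D/\varepsilon$ corruptions in order to release $D$ parameters. Applied to all $t$ hypotheses at once, they would need more corruptions than there are users. Private evaluation of a black-box function on subsets of the data is studied in [LRSS25, SS25] for real outputs, and in [AAS26] for vector outputs with Tukey-depth guarantees.

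Several of our ingredients have earlier sources.

- Union bounds over large subsets appear in the theory of resilience [SCV18] and in [SS25].
- Obtaining low sensitivity from monotonicity under deletion follows [FDY22, LRSS25].
- Stability through strong convexity is classical [BE02], and is used for private robust estimation in [KMV22].
- The minimum-norm argument in Lemma 3.3 is modeled on the dimension-free Helly theorem of [ABMT20], and Lemma 4.2 is related to Minty's extension theorem [Min70].
- Averaging over subsamples is known to give average-case stability [SBW24]. We need, and prove, a worst-case bound for all outputs together.
- Iterative clipping follows [BDKU20], and the lower bound uses fingerprinting [DSSUV15, BSU17].

## 2 Privacy Definitions

Two inputs are *$i$-neighbors* if they differ only in the dataset of user $i$.

**Definition 2.1 ($s$-out-of-$t$ privacy).** An algorithm $M$ with one output per user is *$(\varepsilon,\delta)$-$s$-out-of-$t$ DP* if, for all $i$, all $i$-neighbors $S,S'$, all $K\subseteq[t]\setminus\{i\}$ with $|K|\le s$, and all events $E$,
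$$\Pr[M(S)_K\in E]\le e^\varepsilon\Pr[M(S')_K\in E]+\delta .$$
It is *$\rho$-$s$-out-of-$t$ zCDP* if instead the Rényi divergences satisfy $\mathrm D_a(M(S)_K\,\|\,M(S')_K)\le\rho a$ for all $a>1$. For $s=\infty$ we write JDP and JCDP.

**Fact 2.2 ([BS16]).**

1. Adding $\mathcal N(0,\sigma^2I)$ to a function of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
2. zCDP parameters add under adaptive composition. They are preserved by post-processing and by mixing over data-independent coins.
3. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

In our upper bounds $\varepsilon\le1$ and $0<\delta\le1/e$, so it suffices to take $\rho=\varepsilon^2/(16\ln(1/\delta))$.

## 3 High-Confidence Learning Implies Jointly Private Learning

**Theorem 3.1.** Let $A$ be a learner for $m$ users, let $0\le r\le m$ be an integer, and let $\gamma,\rho\in(0,1]$. If
$$t\ge\frac{10\,k\,m^2}{\rho\,\gamma^4\,(r+1)},$$
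then there is a $\rho$-JCDP learner for $t$ users with the following guarantee. On every instance with convex losses on which $A$ is $(\alpha,\beta)$-accurate, its expected error is at most
$$\alpha+\binom{m+r}{r}\beta+\frac rm+2\gamma .$$

The private learner uses $A$ as a black box. It does not know $\alpha$, $\beta$, or the losses.

Let $q=m+r$, and call a $q$-subset of $[t]$ a *group*. If $A$ is randomized, draw its coins for every $m$-subset in advance. We prove privacy for each fixing of these coins. A group is *good* if $A$ has error at most $\alpha$ on each of its $m$-subsets. A uniform $m$-subset of a uniform group is a uniform $m$-subset of $[t]$, so
$$\Pr[\text{a uniform group is not good}]\le\beta':=\binom{m+r}{r}\beta. \tag{1}$$

We use the following standard consequence of strong convexity.

**Fact 3.2.** Let $F,F'$ be continuous functions on a compact convex set, with minimizers $g,g'$. Suppose that $F(z)-\lambda\|z\|^2$ and $F'(z)-\lambda\|z\|^2$ are convex, where $\lambda>0$. Then $F(z)\ge F(g)+\lambda\|z-g\|^2$ for all $z$. If also $|F-F'|\le\mu$ everywhere, then $\|g-g'\|^2\le\mu/\lambda$.

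The second claim follows by adding the first inequality for $F$ at $g'$ to that for $F'$ at $g$.

### 3.1 A Stable Point Near the Convex Hull

Identify a group with $[q]$ and fix $y_0\in Y$. For an $m$-subset $T$, let $a_T\in Y^q$ equal $A(S_T)$ on $T$ and $y_0$ elsewhere. For $U\subseteq[q]$ with $|U|\ge m$, let
$$C(U)=\operatorname{conv}\{a_T:T\subseteq U,\ |T|=m\}.$$
Even in a good group the vectors $a_T$ can be far apart, because a problem can have many good solutions. We can nevertheless choose among them stably.

**Lemma 3.3.** There is a map $g$ from the group's datasets to $Y^q$ such that, for all inputs:

1. $\operatorname{dist}(g(S),C([q]))\le\gamma\sqrt q$;
2. $\|g(S)-g(S')\|^2\le 5q/(\gamma^2(r+1))$ for all neighbors $S,S'$.

*Proof.* Let $\mu=5q/(r+1)$. For $z\in Y^q$, set $D(z,U)=\operatorname{dist}(z,C(U))^2$ if $|U|\ge m$, and $D(z,U)=4q$ otherwise. Then $D\le4q$, and $D$ is convex in $z$ and nonincreasing in $U$. Define
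$$\Phi_S(z)=\max_{U\subseteq[q]}\big[D(z,U)-\mu(q-|U|)\big],\qquad g(S)=\operatorname*{argmin}_{z\in Y^q}\ \Phi_S(z)+\gamma^2\|z\|^2 .$$

Let $S,S'$ be $i$-neighbors. The value $D(z,U\setminus\{i\})$ is the same for both inputs, and it is at least $D(z,U)$ for either. Replacing $U$ by $U\setminus\{i\}$ increases the penalty by at most $\mu$. Hence $|\Phi_S-\Phi_{S'}|\le\mu$, and Fact 3.2 gives claim 2.

For claim 1, we first find a point where $\Phi_S\le0$. For $|U|\ge m$, let $v_U$ be the minimum-norm point of $C(U)$. Among sets of size at least $m$, choose $W$ to maximize
$$\|v_W\|^2-\mu(q-|W|).$$
Comparison with $[q]$ gives $\mu(q-|W|)\le q$, so $q-|W|\le(r+1)/5$. Now take any $U\subseteq[q]$.

- Suppose that $|U\cap W|\ge m$. Then $v_{U\cap W}$ lies in both $C(U)$ and $C(W)$, and
$$D(v_W,U)\le\|v_{U\cap W}-v_W\|^2\le\|v_{U\cap W}\|^2-\|v_W\|^2\le\mu|W\setminus U|\le\mu(q-|U|).$$
The second inequality holds because $v_W$ has minimum norm in the convex set $C(W)$. The third holds by the choice of $W$.
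- Suppose that $|U\cap W|<m$. Then $(q-|U|)+(q-|W|)\ge r+1$, so $q-|U|\ge4(r+1)/5$. Thus $\mu(q-|U|)\ge4q\ge D(v_W,U)$.

Therefore $\Phi_S(v_W)\le0$. Taking $U=[q]$ in the definition of $\Phi_S$, and using the optimality of $g(S)$,
$$\operatorname{dist}(g(S),C([q]))^2\le\Phi_S(g(S))\le\Phi_S(v_W)+\gamma^2\|v_W\|^2\le\gamma^2q.\qquad\square$$

### 3.2 Averaging over Groups

Suppose that each group $R$ has a map $g_R$ that depends only on its members' inputs and gives each member a vector of norm at most $b$. For a uniformly random group $R$, define
$$\bar g_j(S)=\mathbb E_R[\,g_R(S_R)_j\mid j\in R\,].$$
By Jensen's inequality, for any convex functions $\varphi_j$,
$$\frac1t\sum_{j\in[t]}\varphi_j(\bar g_j)\le\mathbb E_R\,\frac1q\sum_{j\in R}\varphi_j\big(g_R(S_R)_j\big). \tag{2}$$

**Lemma 3.4.** Let $S,S'$ be $i$-neighbors. Then $\|\bar g_j(S)-\bar g_j(S')\|\le2bq/t$ for each $j\ne i$. If every $g_R$ has sensitivity at most $\Delta$, then also
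$$\sum_{j\ne i}\|\bar g_j(S)-\bar g_j(S')\|^2\le\frac qt\,\Delta^2 .$$

*Proof.* Let $x_{R,j}=g_R(S_R)_j-g_R(S'_R)_j$ for $j\in R$, and $x_{R,j}=0$ otherwise. This vector vanishes unless $i\in R$. For $j\neq i$ we have $\Pr[i\in R\mid j\in R]\le q/t$, which proves the first claim. By Cauchy–Schwarz,
$$\big\|\mathbb E[x_{R,j}\mid j\in R]\big\|^2\le\frac qt\,\mathbb E\big[\|x_{R,j}\|^2\mid j\in R\big]=\mathbb E\|x_{R,j}\|^2 .$$
The sum of the right side over $j$ is at most $\Pr[i\in R]\,\Delta^2$. $\square$

*Proof of Theorem 3.1.* The hypothesis implies $t\ge q$. Form $\bar g$ from the maps of Lemma 3.3. User $j$ receives the projection onto $Y$ of $\bar g_j+Z_j$, where the $Z_j\sim\mathcal N(0,(\gamma^2/k)I_k)$ are independent.

By Lemmas 3.3 and 3.4, the vector $(\bar g_j)_{j\ne i}$ has squared sensitivity at most $5q^2/(\gamma^2(r+1)t)$ with respect to user $i$. Since $q\le2m$, Fact 2.2 gives JCDP with parameter at most $10km^2/(\gamma^4(r+1)t)\le\rho$.

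In a good group, every $a_T$ has error at most $(\alpha m+r)/q\le\alpha+r/m$. By convexity, so does every point of $C([q])$. The group's error is a $q^{-1/2}$-Lipschitz function on $Y^q$, so $g$ has error at most $\alpha+r/m+\gamma$. Any other group has error at most 1. By (1) and (2), the expected error of $\bar g$ is at most $\alpha+\beta'+r/m+\gamma$. Projection is nonexpansive and $\bar g_j\in Y$, so the noise adds at most $\mathbb E\|Z_j\|\le\gamma$. $\square$

It remains to choose $r$. For $1\le u\le m$, put $\Lambda=\ln(em/u)\ge 1$ and $r_0=u/(16\Lambda)$. The function $x\ln(2em/x)$ increases on $(0,2m]$. Hence every integer $0\le r\le r_0$ satisfies
$$\ln\binom{m+r}{r}\le r_0\ln\frac{2em}{r_0}=\frac{u\,(\Lambda+\ln(32\Lambda))}{16\Lambda}\le\frac u2. \tag{3}$$
Taking $r=\lfloor\gamma r_0\rfloor$ gives the following.

**Corollary 3.5.** Let $\gamma\le1/2$ and $2\ln(1/\gamma)\le u\le m$. For convex losses, an $(\alpha,e^{-u})$-accurate learner for $m$ users yields an $(\varepsilon,\delta)$-JDP learner with expected error at most $\alpha+4\gamma$ whenever
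$$t\ge C\cdot\frac{k\,m^2}{\varepsilon^2\,u}\cdot\frac{\ln(em/u)\ln(1/\delta)}{\gamma^5},$$
where $C$ is an absolute constant.

For small coalitions, the classical subsample-and-aggregate bound is better.

**Proposition 3.6.** Let $\gamma,\rho\in(0,1]$. Suppose the losses are convex and $A$ has expected error $\alpha$ on a uniform $m$-subset. Then expected error $\alpha+\gamma$ is achievable under $\rho$-$s$-out-of-$t$ zCDP when $t\ge m\sqrt{2ks/\rho}/\gamma$. In particular, it is achievable under $\rho$-JCDP when $t\ge2km^2/(\rho\gamma^2)$.

*Proof.* Take $q=m$ and $g_R=A$, with the same noise and projection as above. By the first claim of Lemma 3.4, any $s$ outputs have squared sensitivity at most $4sm^2/t^2$. Apply Fact 2.2 and (2). For the last claim, set $s=t$. $\square$

## 4 Estimation

### 4.1 Upper Bounds

The factor $\gamma^{-5}$ in Corollary 3.5 is costly when the target error is small. For estimation it can be replaced by logarithms.

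**Theorem 4.1.** Let $A$ be a learner for $m$ users, let $0\le r\le m$ be an integer, and let $\alpha\in(0,1/2]$ and $\rho\in(0,1]$. Put $L=\lceil\log_4(1/\alpha)\rceil$ and $Q=640L(k+L)/\rho$. If
$$t\ge\min\left\{\frac{Qm^2}{r+1},\ m\sqrt{Qs}\right\},$$
then there is a $\rho$-$s$-out-of-$t$ zCDP learner whose expected error is $O\big(\alpha L+\binom{m+r}{r}\beta\big)$ on every estimation instance on which $A$ is $(\alpha,\beta)$-accurate.

For $\beta=e^{-u}$ with $1\le u\le m$, take $r=\lfloor r_0\rfloor$ and apply (3). This gives JDP with error $O(\alpha\log(1/\alpha)+\sqrt\beta)$ from $\tilde O(km^2/(\varepsilon^2u))$ users.

We need a version of Lemma 3.3 in which regularization introduces no bias. Let $\mathbb B_b$ be the ball of radius $b$ in $\mathbb R^k$.

**Lemma 4.2.** Consider arrays $a=(a_T)$, where $T$ ranges over the $m$-subsets of $[q]$ and $a_T\in\mathbb B_b^{\,T}$. There is a map $g$ from such arrays to $\mathbb B_b^{\,q}$ with two properties.

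1. If $a_T=a'_T$ whenever $i\notin T$, then $\|g(a)-g(a')\|^2\le4b^2q/(r+1)$.
2. If $w\in\mathbb B_b^{\,q}$ satisfies $\|w_T-a_T\|^2\le\alpha m$ for every $T$, then $\|g(a)-w\|^2\le4\alpha m$.

*Proof.* Let $\mu=4b^2q/(r+1)$. For $U\subseteq[q]$ and $v\in\mathbb B_b^{\,q}$, call $(U,v)$ *feasible* if $\|v_T-a_T\|^2\le\alpha m$ for every $m$-subset $T\subseteq U$. Define
$$\Phi_a(z)=\max_{(U,v)\text{ feasible}}\big[\|z-v\|^2-\mu(q-|U|)\big],\qquad g(a)=\operatorname*{argmin}_{z\in\mathbb B_b^{\,q}}\Phi_a(z).$$
The function $\Phi_a(z)-\|z\|^2$ is a maximum of affine functions, so Fact 3.2 applies with $\lambda=1$.

In claim 1, if $(U,v)$ is feasible for one array, then $(U\setminus\{i\},v)$ is feasible for the other. So $|\Phi_a-\Phi_{a'}|\le\mu$, and the claim follows.

For claim 2, take a feasible pair $(U,v)$ and let $d=q-|U|$.

- If $d\le r$, then $m\le|U|\le2m$, so $U$ is the union of two $m$-subsets. On each, $\|v_T-w_T\|^2\le4\alpha m$ by the triangle inequality through $a_T$. Hence $\|v-w\|^2\le8\alpha m+4b^2d\le8\alpha m+\mu d$.
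- If $d\ge r+1$, then $\|v-w\|^2\le4b^2q\le\mu d$.

Thus $\Phi_a(w)\le8\alpha m$. The pair $([q],w)$ is feasible, so $\Phi_a(g(a))\ge\|g(a)-w\|^2$. Fact 3.2 now gives
$$8\alpha m\ge\Phi_a(w)\ge\Phi_a(g(a))+\|g(a)-w\|^2\ge2\|g(a)-w\|^2.\qquad\square$$

*Proof of Theorem 4.1.* First suppose that $t\ge Qm^2/(r+1)$.

*The algorithm.* Each user $j$ has a running estimate, initially $c_j^0=0$. Let $b_\tau=2^{-\tau}$, and let $\Pi_\tau$ be the projection onto $\mathbb B_{b_\tau}$. In round $\tau=0,\dots,L-1$:

1. For each $m$-subset $T\subseteq[t]$, form $a_T=\big(\Pi_\tau(A(S_T)_j-c_j^\tau)\big)_{j\in T}$.
2. Apply Lemma 4.2 in every group, and average as in Section 3.2 to obtain $\bar g^\tau$.
3. Set $c_j^{\tau+1}=c_j^\tau+\bar g_j^\tau+Z_j^\tau$, with independent $Z_j^\tau\sim\mathcal N(0,\sigma_\tau^2I_k)$ and $\sigma_\tau^2=b_\tau^2/(80(k+L))$.

User $j$ receives the projection of $c_j^L$ onto $Y$.

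*Privacy.* Fix $i$-neighbors, and fix user $i$'s noise in every round. We show that the entire sequence of the other users' estimates is private. Given those estimates up to round $\tau$, the value $c_i^\tau$ is determined in each of the two executions. The pairs $(S_j,c_j^\tau)$ then differ only at $j=i$, so $a_T$ is unchanged whenever $i\notin T$.

By Lemmas 4.2 and 3.4, the squared sensitivity of $(\bar g_j^\tau)_{j\ne i}$ is at most $16b_\tau^2m^2/((r+1)t)$. Each round is therefore zCDP with parameter
$$\frac{640(k+L)m^2}{(r+1)t}\le\frac\rho L .$$
Composing the rounds and mixing over user $i$'s noise gives $\rho$-JCDP.

*Accuracy.* Let $w_j^\tau=\Pi_\tau(\theta_j-c_j^\tau)$ and $e_j^\tau=\|\bar g_j^\tau-w_j^\tau\|\le2b_\tau$. Projection is nonexpansive, so $w^\tau$ satisfies the hypothesis of Lemma 4.2(2) in every good group, whatever the running estimates are. By (1) and (2),
$$\mathbb E\,\frac1t\sum_j(e_j^\tau)^2\le4\alpha+4b_\tau^2\beta'. \tag{4}$$

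Fix $j$ and omit it from the notation. Let
$$D_\tau=(\|\theta-c^\tau\|-b_\tau)_+=\|\theta-c^\tau-w^\tau\|.$$
Then $D_0=0$ and $\|\theta-c^{\tau+1}\|\le D_\tau+e^\tau+\|Z^\tau\|$. Since $b_{\tau+1}=b_\tau/2$,
$$D_{\tau+1}\le D_\tau+(e^\tau-b_\tau/4)_++(\|Z^\tau\|-b_\tau/4)_+ .$$
It follows that
$$\|\theta-c^L\|\le2^{-L}+\sum_\tau(e^\tau-b_\tau/4)_++\sum_\tau(\|Z^\tau\|-b_\tau/4)_+. \tag{5}$$

If the first sum is nonzero, let $\tau_0$ index its first nonzero term. The sum is at most $\sum_{\tau\ge\tau_0}2b_\tau\le4b_{\tau_0}\le16e^{\tau_0}$. In all cases its square is at most $256\sum_\tau(e^\tau)^2$.

For the second sum, note that $b_\tau/4\ge\sigma_\tau(\sqrt k+2\sqrt L)$. Integrating the Gaussian tail bound $\Pr[\|Z^\tau\|>\sigma_\tau(\sqrt k+x)]\le e^{-x^2/2}$ gives
$$\mathbb E(\|Z^\tau\|-b_\tau/4)_+^2\le2\sigma_\tau^2\exp(-2L)\le b_\tau^2\,4^{-L}.$$
By Minkowski's inequality, the second sum has second moment at most $4\cdot4^{-L}$. Squaring (5), averaging over users, and applying (4) bounds the expected error by $O(4^{-L}+\alpha L+\beta')=O(\alpha L+\beta')$.

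*Small coalitions.* Suppose instead that $t\ge m\sqrt{Qs}$. Use groups of size $m$, and replace the map of Lemma 4.2 by $g_T=a_T$. Inequality (4) still holds, so the accuracy analysis is unchanged. Now $\bar g_j^\tau$ depends on no running estimate other than $c_j^\tau$. Given its own past estimates, a coalition of $s$ users therefore faces squared sensitivity at most $4b_\tau^2sm^2/t^2$, by Lemma 3.4. The total zCDP parameter is at most $160L(k+L)sm^2/t^2\le\rho$. $\square$

### 4.2 Lower Bounds

The next theorem shows that these bounds are tight, even if the private learner may have $B$ times the nonprivate error.

**Theorem 4.3.** There is an absolute constant $c>0$ for which the following holds. Let $m,k,u$ be positive integers, $1\le s\le\infty$, $\varepsilon\in(0,1]$, $B\ge1$, $0<\alpha\le1/(100B)$, and $u\le m/(6400B)$. There is a family of estimation instances, closed under taking subtuples, such that:

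1. some learner for $m$ users is $(\alpha,e^{-u})$-accurate on every instance;
2. every $(\varepsilon,\delta)$-$s$-out-of-$t$ DP learner with $\delta\le1/(100t)$ and expected error at most $B\alpha$ on every instance has
$$t\ge c\cdot\min\left\{\frac{m\sqrt{ks}}{B\varepsilon},\ \frac{k\,m^2}{B^2\varepsilon^2u}\right\}.$$

The hard family consists of $u$ independent copies of indexed mean estimation, in which each user holds a sample only with probability about $Bu/m$. The proof is in Appendix A.

A quarter of the squared loss is convex, 1-Lipschitz and bounded by 1 on the unit ball. Taking $B=2$ and $\alpha=1/200$ therefore also gives lower bounds matching Corollary 3.5 and Proposition 3.6 for small constant $\gamma$.

## 5 Consequences

### 5.1 Problems with Linear Cost

**Corollary 5.1 (Standard learning bounds).** Let the losses be convex and let $D\ge1$. Suppose that for all $m,u\ge1$ some learner for $m$ users is $\big(\alpha_*+O(\sqrt{(D+u)/m}),\,e^{-u}\big)$-accurate. Then expected error $\alpha_*+O(\gamma)$ is achievable under $(\varepsilon,\delta)$-JDP with
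$$t=kD\cdot\operatorname{poly}(1/\gamma)\cdot\ln(1/\delta)/\varepsilon^2 .$$

*Proof.* Apply Corollary 3.5 with $u=D+2\ln(1/\gamma)$ and $m=\lceil2u/\gamma^2\rceil$. $\square$

For example, suppose that each user holds an i.i.d. labeled example and a test point, and wants the test point's label. Take $Y=[0,1]$, and let $\ell_i$ be the distance to that label. Empirical risk minimization over a class of VC dimension $D$ satisfies the hypothesis, with $\alpha_*$ the error of the best classifier in the class. The corollary itself requires neither uniform convergence nor losses that can be estimated from the data.

**Corollary 5.2 (Robust learners).** Let the losses be fixed and convex, and let the datasets be independent. Suppose that a deterministic learner $A$ has the following property for every $m$-subset $T$: with probability at least $1/2$ over $S_T$, its error is at most $\alpha$ on every input that differs from $S_T$ in at most $\eta m$ users. If $\gamma\le1/2$, $\eta\le1$ and $\eta^2m\ge4\ln(1/\gamma)$, then expected error $\alpha+4\gamma$ is achievable under $(\varepsilon,\delta)$-JDP with
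$$t=km\cdot\operatorname{poly}(1/\eta,1/\gamma)\cdot\ln(1/\delta)/\varepsilon^2 .$$

*Proof.* For an event $E$ in a product of $m$ probability spaces, Hamming distance satisfies $\Pr[E]\cdot\Pr[\operatorname{dist}(S,E)\ge x]\le e^{-x^2/m}$ [Tal95]. Applied to the event in the hypothesis, this shows that $A$ is $(\alpha,2e^{-\eta^2m})$-accurate. Apply Corollary 3.5 with $u=\eta^2m/2$. $\square$

### 5.2 Separations

**Corollary 5.3 (The cost of collusion).** For all large $m$, there is an estimation problem with $k=1$ on which error $1/100$ is achievable with $O(m\sqrt{\ln(1/\delta)}/\varepsilon)$ users under 1-out-of-$t$ DP. Under JDP with $\delta\le1/(100t)$, the same error requires $\Omega(m^2/\varepsilon^2)$ users.

*Proof.* In Theorem 4.3, take a small constant $\alpha$, a large constant $u$, and $B=1/(100\alpha)$. The upper bound is Theorem 4.1 with $r=0$ and $s=1$. $\square$

Proposition 3.6 applies to any learner, private or not. So at fixed accuracy and privacy parameters, the gap is never more than quadratic for the families covered by Definition 1.1.

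**No such reduction exists for billboards.** Indexed mean estimation in dimension $d$ has a $(32(1+u)/m,\,e^{-u})$-accurate learner for every $d$, by (6) below with $G=\pi=\lambda=k=1$. Yet billboard learning and private metalearning have error $\Omega(\min\{1,d/(\varepsilon^2t^2)\})$ when $\varepsilon\le1$, $\delta t$ is sufficiently small, and $d/t$ is sufficiently large [ABSSU24, §4.2]. Their cost therefore has no bound in terms of $m,u,k$ and the privacy parameters.

**Recovering the indexed rate.** When the users' indices are distinct, the errors $\xi_i$ of the empirical means are independent and satisfy $\mathbb E\exp(m\xi_i^2/4)\le\sqrt2$. By Markov's inequality, the empirical mean is $(6/m,e^{-m})$-accurate. Theorem 4.1 then gives JDP error $\tilde O(1/(\varepsilon^2t))$, which is the rate of [ABSSU24] up to logarithmic factors.

## A Proofs from Section 4

**Lemma A.1 (Fingerprinting [BSU17]).** Let $f:\{\pm1\}^n\to[-1,1]$. Let $p$ be uniform on $[-1,1]$, and given $p$ let $x_1,\dots,x_n\in\{\pm1\}$ be independent with mean $p$. Then
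$$\mathbb E\Big[(f(x)-p)\sum_l(x_l-p)+(f(x)-p)^2\Big]\ge\frac13 .$$

The inequality also holds for $n=0$, because $p$ has variance $1/3$.

*Proof of Theorem 4.3.* Set
$$G=u,\qquad \pi=\frac{6400Bu}{m}\le1,\qquad \lambda=\sqrt{100B\alpha}\le1,\qquad d=\left\lceil\frac{km^2}{\varepsilon^2}\right\rceil .$$

*The family.* There are $G$ types. Each type $g$ has an unknown matrix $p^g\in[-1,1]^{d\times k}$. Each user has an arbitrary type $g$ and index $j\in[d]$, and their target is $\lambda/\sqrt k$ times row $j$ of $p^g$.

The user's dataset is $(g,j,X)$. With probability $1-\pi$, $X$ is blank. Otherwise the user is a *holder*, and $X\in\{\pm1\}^{d\times k}$ has independent entries with mean $p^g$. Datasets are independent across users.

*The nonprivate learner.* Estimate $p^g$ by the average of $X$ over the holders of type $g$, or by zero if there are none.

Fix $m$ users. Suppose that a given type has $N\ge1$ of them, of whom $H$ are holders. Let $V\le4$ be the average squared error over the $Nk$ entries that these users request. Given $H\ge1$, the error $\xi$ of each entry is subgaussian with variance proxy $1/H$, so $\mathbb E[\exp(H\xi^2/4)\mid H]\le\sqrt2$. By Jensen's inequality,
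$$\mathbb E[\exp(HV/4)\mid H]\le\sqrt2,$$
which also holds trivially for $H=0$.

If $H\ge\pi N/2$, then $\pi NV/32\le HV/4$. The complementary event has probability at most $e^{-\pi N/8}$ by the Chernoff bound, and $\pi NV/32\le\pi N/8$ always holds. Hence
$$\mathbb E\exp(\pi NV/32)\le\sqrt2+1<e .$$
The types are independent, and the learner's error is $\frac{\lambda^2}{m}\sum_gN_gV_g$. Markov's inequality gives
$$\Pr\left[\text{error}>\frac{32\lambda^2(G+u)}{\pi m}\right]\le e^{-u}. \tag{6}$$
With our parameters the threshold equals $\alpha$, which proves claim 1.

*The hard distribution.* Consider a private learner as in claim 2. We may assume $t\le d$, since otherwise there is nothing to prove. Divide the users among the types as evenly as possible and give them distinct indices. Draw all entries of all $p^g$ independently and uniformly from $[-1,1]$.

Multiply the outputs by $\sqrt k/\lambda$ and truncate each coordinate to $[-1,1]$. The expected squared error per requested entry is then at most $B\alpha/\lambda^2=1/100$. Fix a nonempty type for which the same bound holds, and let $N\le\lceil t/u\rceil$ be its number of users.

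For a user $i$ of this type and $a\in[k]$, let $p_{ia}$ be the requested entry and $f_{ia}$ its estimate. Let $\mathcal H$ be the set of holders of this type, and let $X^l_{ia}$ be the corresponding entry of holder $l$.

*Accuracy forces correlation.* Apply Lemma A.1 to each entry, conditioning on the identities of all holders, all other entries of the means and data, and the learner's coins. Averaging over the entries gives
$$\frac1{Nk}\,\mathbb E\sum_{l\in\mathcal H}\sum_{i,a}(f_{ia}-p_{ia})(X^l_{ia}-p_{ia})\ge\frac13-\frac1{100}.$$
By Cauchy–Schwarz, the terms with $l=i$ contribute at most $1/10$. Therefore
$$\frac1{Nk}\,\mathbb E\sum_{l\in\mathcal H}\sum_{i\ne l}\sum_a(f_{ia}-p_{ia})(X^l_{ia}-p_{ia})\ge0.22. \tag{7}$$
In particular $N\ge2$, so $t>u(N-1)\ge uN/2$.

*Privacy limits correlation.* Let $s'=\min\{s,N\}$. Partition the $N$ users into at most $2N/s'$ blocks of size at most $s'$. Condition on the means and on $\mathcal H$. For a holder $l$ and a block $K$, define
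$$W=\sum_{i\in K\setminus\{l\}}\sum_a(f_{ia}-p_{ia})(X^l_{ia}-p_{ia}).$$
Define $W'$ in the same way, except that $f$ is computed after replacing $X^l$ in the learner's input by an independent copy. Both variables are bounded in absolute value by $4k|K|$.

In $W'$ the estimates are independent of $X^l$, whose entries are independent with variance at most 1. So $\mathbb EW'=0$ and $\mathbb E(W')^2\le4k|K|$.

Fix both inputs, apply privacy for the coalition $K\setminus\{l\}$ to the positive and negative parts of the statistic, and then average over the inputs. Using $e^\varepsilon-1\le2\varepsilon$, we obtain
$$\mathbb EW\le\mathbb EW'+(e^\varepsilon-1)\,\mathbb E|W'|+8\delta k|K|\le4\varepsilon\sqrt{ks'}+8\delta k|K| .$$
Sum over blocks and holders, and use $\mathbb E|\mathcal H|=\pi N$. The left side of (7) is at most
$$\pi N\left(\frac{8\varepsilon}{\sqrt{ks'}}+8\delta\right)\le\frac{8\pi N\varepsilon}{\sqrt{ks'}}+0.08 .$$

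Comparing with (7) gives $64\pi N\varepsilon\ge\sqrt{ks'}$. Considering the cases $s'=s$ and $s'=N$, we conclude that
$$t\ge\frac{uN}2\ge\frac u2\min\left\{\frac{\sqrt{ks}}{64\pi\varepsilon},\ \frac{k}{(64\pi\varepsilon)^2}\right\}.$$
Substituting $\pi=6400Bu/m$ proves claim 2. $\square$
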